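# A Short Proof of Sample-and-Truncate Amplification under User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Xiao and Yang recently showed that sampling join tuples amplifies the user-level differential privacy (DP) of a truncated Select-Join-Aggregate query. This result underlies their DP-S4S mechanism. Their proof bounds a ratio of two mixtures once in each direction, and reports the larger of the two bounds.

We prove the same result with one chain of three inequalities on a single database. The chain confines the probability of any output event to a range $[\nu, e^{\varepsilon'}\nu]$, where $\nu$ does not depend on the protected user's data. It therefore covers insertion, deletion and replacement of that data at once, with the optimal constant. The same idea proves the privacy of the full scalar mechanism, whose rounds share one sample and so cannot be handled by basic composition.

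## 1 Introduction

Under *user-level differential privacy*, a query answer must reveal little about the entire contribution of any one person. Joins make this expensive, because one person can appear in many join tuples. The usual remedy is *truncation* [3, 8]: a linear program caps the total weight of each user at a threshold $\tau$, and Laplace noise of scale $\tau/\varepsilon$ is added to its optimum.

To shrink the linear program, Qiu, Xiao and Yang [10] first keep each join tuple with probability $q$. Their main result, *Sample-and-Truncate Amplification* [10, Lemma 3.1], shows that this step also improves privacy. Suppose each user has at most $\Delta$ tuples, and let

$$K\sim\operatorname{Bin}(\Delta,q),\qquad W(k):=\exp\Big(\frac{\varepsilon}{\tau}\min\{k,\tau\}\Big).$$

In this notation, they prove pure DP with parameter

$$\ln\max\Big\{\mathbf E[W(K)],\ \frac{1}{\mathbf E[1/W(K)]}\Big\}.\tag{1}$$

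The two terms come from two calculations, one for inserting a user and one for deleting a user.

This paper gives a proof that needs one calculation and no likelihood ratios. With $k$ sampled tuples, a user can move the truncated answer only within an interval of length $\min\{k,\tau\}$. Let $\mu(k)$ be the smallest probability of a given output event over that interval. The largest is then at most $W(k)\mu(k)$. Since $W$ increases and $\mu$ decreases, the average of their product is at most the product of their averages. This gives the parameter $\ln\mathbf E[W(K)]$, and hence (1).

Section 3.1 contains the complete proof. The later subsections are applications and are not needed for it. They cover the other scalar guarantees of [10], repairing a composition step in one privacy argument and correcting two boundary cases of the error bound.

## 2 Background

Section 2.1 recalls the privacy notions and two elementary facts. Section 2.2 fixes the query model, and Section 2.3 discusses earlier proofs.

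### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP [4] if

$$\Pr[\mathcal M(T)\in O]\le e^{\varepsilon}\Pr[\mathcal M(T')\in O]+\delta$$

for all neighbors $T\sim T'$ and all events $O$. When $\delta=0$, we say $\varepsilon$-DP or *pure DP*. For $\alpha>1$, the mechanism is $(\alpha,\rho)$-Rényi DP (RDP) [9] if its output densities $P,Q$ on any two neighbors satisfy $\int P^\alpha Q^{1-\alpha}\le e^{(\alpha-1)\rho}$.

**Lemma 2.1 (Laplace Shift).** *Let $Z\sim\operatorname{Lap}(1/\lambda)$. At every point, the density of $x+Z$ is at most $e^{\lambda|x-y|}$ times that of $y+Z$. The same therefore holds for the probability of every event.*

*Proof.* The density of $x+Z$ at $z$ is $\frac\lambda2e^{-\lambda|z-x|}$. Apply the triangle inequality. ∎

**Lemma 2.2 (Chebyshev's Sum Inequality).** *Let $K$ take finitely many real values. If $W$ is nondecreasing and $\mu$ is nonincreasing, then $\mathbf E[W(K)\mu(K)]\le\mathbf E[W(K)]\,\mathbf E[\mu(K)]$.*

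*Proof.* For an independent copy $K'$ of $K$, expand $\mathbf E[(W(K)-W(K'))(\mu(K)-\mu(K'))]\le0$. ∎

### 2.2 SJA Queries with User-Level DP

**SJA queries.** The input to a Select-Join-Aggregate (SJA) mechanism is a finite set $T$ of join tuples. Each tuple $t$ carries a weight $w_t\in[0,1]$ and a set of contributing users. We write $u\leadsto t$ if user $u$ contributes to $t$. Every user contributes to at most $\Delta$ tuples, where $\Delta\ge 1$ is public. The query answer is $f(T)=\sum_{t\in T}w_t$.

**Neighbors.** We have $T\sim T'$, with *witness* $u$, if the two sets coincide once the tuples of $u$ are deleted from both. This is the relation of [10, Section 2.2], expressed on join results. It allows the data of $u$ to be inserted, deleted or replaced.

**Truncation.** For $S\subseteq T$ and a real $\tau>0$, the truncated answer [3, 8] is

$$\bar f(S,\tau):=\max\Big\{\sum_{t\in S}x_t\ :\ 0\le x_t\le w_t\ \text{ for all } t\in S,\quad \sum_{t\in S:\,v\leadsto t}x_t\le\tau\ \text{ for all users } v\Big\}.$$

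### 2.3 Existing Proofs

**Ratios of mixtures [7, 10].** The proof in [10] adapts an argument of Jiang et al. [7]. It considers a pair $T'=T\cup T_u$ and takes $|T_u|=\Delta$ as the worst case. It expands both output densities over all samples, bounds their ratio by that of a worst sample, and estimates the remaining sum. These steps are then repeated for the reciprocal ratio. Replacement is not treated, and obtaining it from a deletion followed by an insertion would multiply the two terms in (1).

**Couplings and divergences [1, 5, 11].** Balle et al. [1] derive amplification bounds from maximal couplings and a refined convexity property of hockey-stick divergences. Schuchardt et al. [11] use conditional optimal transport to obtain tight group bounds for Laplace and Gaussian noise, and Ganesh [5] treats Gaussian noise through dominating pairs. These methods describe the whole $(\varepsilon,\delta)$ curve, and use more machinery than (1) requires.

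**Comparison with a minimum [12].** For record-level amplification, Ullman bounds one conditional probability by $e^\varepsilon$ times the minimum of two others (see also [6, Theorem 6.1]). This idea is the closest to our proof. We extend it to a family of minima, one for each number of sampled tuples, and average them with Lemma 2.2.

## 3 Amplification for Scalar Queries

Section 3.1 proves the main result for a fixed threshold. Sections 3.2 and 3.3 analyze the mechanism that selects the threshold privately, and Section 3.4 turns to approximate DP.

### 3.1 Sample and Truncate

> **Algorithm 1: Sample-and-Truncate [10]**
>
> 1. Form $S$ by keeping each tuple of $T$ independently with probability $q\in(0,1]$.
> 2. Output $\frac1q\big(\bar f(S,\tau)+\operatorname{Lap}(\tau/\varepsilon)\big)$.

The factor $1/q$ has no effect on privacy, so we omit it in all privacy arguments.

**Lemma 3.1 (Sample-and-Truncate Amplification).** *Algorithm 1 is $\varepsilon'$-DP at the user level, where*

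$$e^{\varepsilon'}=\mathbf E[W(K)]=\sum_{k=0}^{\lfloor\tau\rfloor}\Pr[K=k]\,e^{k\varepsilon/\tau}+\Pr[K>\tau]\,e^{\varepsilon},\qquad K\sim\operatorname{Bin}(\Delta,q).$$

*In particular, it is DP with the parameter in (1).*

*Proof.* Fix a user $u$ and an event $O$. Split $S$ into the tuples $S_u$ of $u$ and the rest $S_0$. Condition on $S_0$, which is independent of $S_u$, and put $a:=\bar f(S_0,\tau)$. Draw $S_u$ by tossing $\Delta$ coins of bias $q$, one per tuple of $u$, with any spare coins unused. The total number $K$ of heads is $\operatorname{Bin}(\Delta,q)$, and $|S_u|\le K$.

A feasible solution for $S_0$ extends by zeros to one for $S$. A feasible solution for $S$ restricts to one for $S_0$, losing $\sum_{t\in S_u}x_t\le\min\{K,\tau\}$. Hence

$$\bar f(S,\tau)\in\big[a,\ a+\min\{K,\tau\}\big].\tag{2}$$

Let $h(x):=\Pr[x+\operatorname{Lap}(\tau/\varepsilon)\in O]$, and let $\mu(k)$ be the minimum of $h$ on $[a,a+\min\{k,\tau\}]$. These intervals grow with $k$, so $\mu$ is nonincreasing. By (2), Lemma 2.1 and Lemma 2.2, in that order,

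$$\mathbf E[\mu(K)]\ \le\ \mathbf E\big[h(\bar f(S,\tau))\big]\ \le\ \mathbf E[W(K)\mu(K)]\ \le\ e^{\varepsilon'}\,\mathbf E[\mu(K)].\tag{3}$$

The second expression is the probability of $O$ given $S_0$. Neither $\mathbf E[\mu(K)]$ nor the law of $S_0$ depends on the tuples of $u$. Averaging over $S_0$ thus places the probability of $O$ in one range $[\nu,e^{\varepsilon'}\nu]$, whatever tuples $u$ has, including none. ∎

**Tightness.** Let $T=\varnothing$, and let $T'$ consist of $\Delta$ unit-weight tuples of $u$. The truncated answers are $0$ and $\min\{K,\tau\}$, so the ratio of the output densities at any $z\ge\tau$ is exactly $\mathbf E[W(K)]$. Thus $\varepsilon'$ cannot be lowered. Moreover, Lemma 2.2 with $\mu=1/W$ shows that the second term in (1) never exceeds the first, so (1) equals $\varepsilon'$.

**Comparison with the original proof.** The splitting of the sample, the bound (2) and the Laplace shift also appear in [10]. The chain (3) replaces the rest: the expansion of two mixtures, the inequality for ratios of sums, the two worst-case samples, and the second direction with its own term. No reduction to $|T_u|=\Delta$ is needed, and replacement is covered with the same constant.

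### 3.2 Truncation Threshold Selection

The full scalar mechanism tries the powers of two as thresholds, following R2T [3]. Let $\beta\in(0,1)$, $L:=\lfloor\log_2\Delta\rfloor+1$ and $\ell:=\ln(3L/\beta)$.

> **Algorithm 2: DP-S4S for scalar queries [10]**
>
> 1. Draw $S$ as in Algorithm 1, and set $r_L:=\varepsilon$.
> 2. For $i=L,\dots,1$:
>    - Set $\tau_i:=2^{i-1}$ and $\varepsilon_i:=r_i/i$.
>    - Set $\tilde f_i:=\bar f(S,\tau_i)+Z_i-\ell\tau_i/\varepsilon_i$, with fresh noise $Z_i\sim\operatorname{Lap}(\tau_i/\varepsilon_i)$.
>    - Set $r_{i-1}:=r_i-\varepsilon_i'$, where $\varepsilon_i'$ is given by Lemma 3.1 for $(\varepsilon_i,\tau_i)$.
> 3. Output $\hat f:=\frac1q\max_i\tilde f_i$.

The budgets do not depend on the data. Since $\varepsilon_i'\le\varepsilon_i$, we have $r_{i-1}\ge(i-1)\varepsilon_i$, and therefore

$$\varepsilon_1\ge\dots\ge\varepsilon_L=\varepsilon/L,\qquad \sum_i\varepsilon_i'=\varepsilon-r_0\le\varepsilon.\tag{4}$$

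In [10], the amplified costs $\varepsilon_i'$ are added by basic composition. That rule requires fresh randomness in each round, whereas these rounds share $S$. To see the difference, let $W_i$ be the function $W$ for $(\varepsilon_i,\tau_i)$. On the tight example above, releasing all the $\tilde f_i$ gives a density ratio of $\mathbf E[\prod_iW_i(K)]$ at large outputs. Every $W_i$ is nondecreasing with $W_i(0)<W_i(1)$, so this ratio strictly exceeds $\prod_ie^{\varepsilon_i'}$ when $L\ge2$ and $q<1$.

The claimed guarantee is nevertheless true, because only the maximum is released. As in the analysis of Report Noisy Max [4], we use the fact that adding tuples moves all the scores in the same direction.

**Lemma 3.2 (Privacy of Threshold Selection).** *Algorithm 2 is $\varepsilon$-DP at the user level.*

*Proof.* Condition on $S_0$ and define $K$ as before. Put $a_j:=\bar f(S_0,\tau_j)$ and $b_j:=\bar f(S,\tau_j)$. Let $\phi_j$ and $\Phi_j$ be the density and distribution function of $Z_j-\ell\tau_j/\varepsilon_j$. Given $S$, the maximum has density $\sum_ig_i$ at a point $z$, where

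$$g_i:=\phi_i(z-b_i)\prod_{j\ne i}\Phi_j(z-b_j).$$

Fix $i$ and $z$, and define the nonincreasing function

$$\mu(k):=\min_{0\le x\le\min\{k,\tau_i\}}\phi_i(z-a_i-x)\cdot\prod_{j\ne i}\Phi_j(z-a_j).$$

By (2), Lemma 2.1 and the monotonicity of $\Phi_j$, we have $\Phi_j(z-a_j)/W_j(K)\le\Phi_j(z-b_j)\le\Phi_j(z-a_j)$. Applying (2) and Lemma 2.1 to $\phi_i$ as well gives

$$\frac{\mu(K)}{\prod_{j\ne i}W_j(K)}\ \le\ g_i\ \le\ W_i(K)\,\mu(K).$$

If $\psi$ is nonnegative and nonincreasing, then so is $\psi/W_j$, and Lemma 2.2 gives $\mathbf E[\psi(K)]\le e^{\varepsilon_j'}\,\mathbf E[\psi(K)/W_j(K)]$. Use this once for each $j\ne i$ on the left, and use Lemma 2.2 directly on the right:

$$e^{-\sum_{j\ne i}\varepsilon_j'}\,\mathbf E[\mu(K)]\ \le\ \mathbf E[g_i]\ \le\ e^{\varepsilon_i'}\,\mathbf E[\mu(K)].$$

The two ends do not depend on the tuples of $u$, and by (4) their ratio is at most $e^\varepsilon$. Sum over $i$, average over $S_0$, and integrate over $z\in O$. ∎

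### 3.3 Utility Analysis

Let $n=|T|$, let $m$ be the number of users, and let $\tau^*(S)$ be the largest number of tuples that one user has in a set $S$. The notation $\tilde O$ hides factors polylogarithmic in $m$, $L$ and $1/\beta$.

**Lemma 3.3 (Error Bound).** *Suppose $\Delta$ is a power of two, and let $i^\ast$ be the least index with $\tau_{i^\ast}\ge\tau^\ast(S)$. Then $\varepsilon_{i^\ast}\ge\varepsilon/L$, and with probability at least $1-\beta$,*

$$|\hat f-f(T)|=\tilde O\bigg(\sqrt{\frac nq}+\frac1q+\frac1{\varepsilon_{i^*}}\Big(\tau^*(T)+\sqrt{\frac{\tau^*(T)}q}+\frac1q\Big)\bigg).$$

The proof, in Appendix A, follows that of [10, Lemma 3.3]. Our statement differs from theirs in two ways, and the bound fails if either change is dropped. Take $\beta=0.1$ and unit weights in both examples below.

**Rounding $\Delta$.** The public bound $\Delta$ can always be rounded up to a power of two. Without rounding, take $\Delta=3$ and $q=\varepsilon=1$, with three unshared tuples per user. All thresholds are at most $2$, so the error is at least $n/3$ with probability at least $1-\beta/3$. The bound would give $\tilde O(\sqrt n)$.

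**The term $1/(q\varepsilon_{i^*})$.** This term is absent from [10], and is absorbed by the others whenever $q\,\tau^*(T)\ge1$. In general it is needed. For $n=m=\Delta=1$ and $\varepsilon=q$, the output density is at most $q^2/2$. The error is then at least $1/(2q^2)$ with probability at least $1/2$, while the other terms are $\tilde O(q^{-3/2})$.

### 3.4 Amplification for Approximate DP

In this subsection, we sample two neighbors $T\sim T'$ with the same $S_0$ and the same $\Delta$ coins. The samples are $S=S_0\cup S_u$ and $S'=S_0\cup S_u'$.

The interval (2), combined with the coupling argument of [7] and [11, Theorem 3.3], gives the Gaussian result of [10, Lemma 3.5], now also for replacement.

**Lemma 3.4 (RDP Amplification).** *With noise $\mathcal N(0,\alpha\tau^2/(2\rho))$ in place of Laplace noise, Algorithm 1 is $(\alpha,\rho')$-RDP, where*

$$e^{(\alpha-1)\rho'}=\mathbf E\Big[\exp\Big((\alpha-1)\rho\,\frac{\min\{K,\tau\}^2}{\tau^2}\Big)\Big].$$

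*Proof.* Given $S_0$ and the coins, the outputs have Gaussian densities $P,Q$. By (2), their means differ by some $d\le\min\{K,\tau\}$. Completing the square gives $\int P^\alpha Q^{1-\alpha}=e^{(\alpha-1)\rho d^2/\tau^2}$. The map $(x,y)\mapsto x^\alpha y^{1-\alpha}$ is convex, so Jensen's inequality removes the conditioning. ∎

A footnote in [10, Section 3.4] asks whether an arbitrary approximate-DP mechanism keeps its user-level guarantee on sampled join tuples. It does. For insertion and deletion, this already follows from the bound in [11, Section 3.2], which is derived by the method of [1]. Our chain gives a direct proof.

**Lemma 3.5 (Arbitrary Mechanisms).** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP at the user level, and let $q':=1-(1-q)^\Delta$. Then running $\mathcal A$ on $S$ is $\big(\ln(1+q'(e^\varepsilon-1)),\ q'\delta\big)$-DP at the user level.*

*Proof.* Condition on $S_0$, and put $h(R):=\Pr[\mathcal A(S_0\cup R)\in O]$. Let $\mu(k)$ be the minimum of $h(R)$ over all sets $R$ of at most $k$ tuples of $u$ in $T'$. Then

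$$h(S_u)\le e^{\varepsilon\mathbf 1[K>0]}\mu(K)+\delta\,\mathbf 1[K>0].$$

Indeed, both sides equal $h(\varnothing)$ if $K=0$, and otherwise this is the guarantee of $\mathcal A$. Lemma 2.2 and $\mu(K)\le h(S_u')$ now give $\mathbf E[h(S_u)]\le(1+q'(e^\varepsilon-1))\,\mathbf E[h(S_u')]+q'\delta$. Average over $S_0$. ∎

## 4 Conclusion

Sample-and-Truncate Amplification follows from one application of Chebyshev's sum inequality to a nested family of intervals. The proof gives the optimal constant for insertion, deletion and replacement together, and it extends to the shared-sample maximum used by DP-S4S. We have not revisited the smooth-sensitivity mechanism for vector queries in [10], which is a separate result.

## A Proof for Lemma 3.3

We use Bernstein's inequality [2] in the following form. If $X$ is a sum of independent $[0,1]$-valued variables with $\mathbf{Var}[X]\le V$, then for every $\theta>0$,

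$$\Pr\big[|X-\mathbf E[X]|>\sqrt{2V\theta}+\theta\big]\le2e^{-\theta}.$$

Take $\theta:=\ln(3(m+1)/\beta)>1$. Apply the inequality to $f(S)$ with $V=qn$, and to the number of sampled tuples of each user with $V=q\,\tau^*(T)$. With probability at least $1-2\beta/3$,

$$|f(S)-qf(T)|\le\sqrt{2qn\theta}+\theta,\qquad \max\{1,\tau^*(S)\}\le q\,\tau^*(T)+\sqrt{2q\,\tau^*(T)\,\theta}+\theta.$$

Also, $\Pr[|Z_i|>\ell\tau_i/\varepsilon_i]=\beta/(3L)$. So with probability at least $1-\beta/3$, we have $|Z_i|\le\ell\tau_i/\varepsilon_i$ for every $i$. Assume that all these events hold.

The index $i^*$ exists because $\tau_L=\Delta\ge\tau^*(S)$, and $\varepsilon_{i^*}\ge\varepsilon/L$ by (4). By its definition, $\bar f(S,\tau_{i^*})=f(S)$ and $\tau_{i^*}\le2\max\{1,\tau^*(S)\}$. Every $\tilde f_i$ is at most $\bar f(S,\tau_i)\le f(S)$, so

$$f(S)-\frac{2\ell\tau_{i^*}}{\varepsilon_{i^*}}\ \le\ \tilde f_{i^*}\ \le\ \max_i\tilde f_i\ \le\ f(S).$$

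Dividing by $q$ and combining the estimates gives

$$|\hat f-f(T)|\le\sqrt{\frac{2n\theta}q}+\frac\theta q+\frac{4\ell}{\varepsilon_{i^*}}\bigg(\tau^*(T)+\sqrt{\frac{2\tau^*(T)\,\theta}q}+\frac\theta q\bigg).\qquad ∎$$
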